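# Recursion for the smallest eigenvalue density of β-Wishart-Laguerre ensembles with arbitrary exponent and covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar's recursion gives the smallest eigenvalue density of the β-Wishart-Laguerre ensemble when the covariance is the identity and the Laguerre exponent α is a non-negative integer. We remove both restrictions, for every β > 0. One recursion raises α by one for any positive definite covariance. It gives an elementary density for integer α, and a finite combination of single integrals when α + β/2 is an integer. A second recursion gives a convergent series, with an explicit error bound, for every real α > −1. We also determine, for all α > −1 and β > 0, the least order of a linear differential equation with polynomial coefficients satisfied by the density. This last result assumes a non-resonance condition on the covariance, which holds for the identity and for generic spectra with any given multiplicities.

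## 1. Introduction

The smallest eigenvalue of a Wishart matrix controls the conditioning of random linear systems, and it appears in multivariate statistics, quantum transport and chiral gauge theory [1, 2, 3]. Its exact law usually involves large determinants, Pfaffians or sums over partitions, which makes recursive evaluation attractive.

Edelman [4] found a recursion for uncorrelated real matrices. Kumar [5] extended it to the weight $\lambda^\alpha e^{-\beta\lambda/2}$ with β > 0. His scheme raises α in unit steps from α = 0, and gives an exponential times a polynomial. Integer exponents have since been studied further in [6, 7, 8]. For the Jacobi ensemble, Forrester and Kumar [9] also treated exponents in $-\beta/2+\mathbb Z$, and computed Frobenius series from the associated differential system. All these works concern uncorrelated ensembles.

For general covariance and general β, the extreme eigenvalues have been expressed through Jack polynomials and functions of matrix argument [10, 11]. In dimension $n$, the finite formula for the smallest eigenvalue requires integer α and has $\binom{n+\alpha}{n}$ terms. For β = 1, 2 and integer α, Wirtz and Guhr [12] resummed it as a Pfaffian or determinant. For real matrices with half-integer α they obtained a supermatrix integral; see [13] for the square case. Hypergeometric functions of matrix argument satisfy differential systems of rank $2^n$ [1, 14], which have been used to compute the largest eigenvalue distribution [15]. These systems are singular at repeated covariance eigenvalues, a case treated for β = 1 by computer algebra in [16].

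Here we give explicit recursions for all β > 0, all α > −1 and all positive definite covariances (Theorems 1 and 2). We then determine, under a non-resonance condition, how many starting functions a recursion of this kind needs (Theorem 3). The answer depends on the first integer in the sequence α, α + β/2, α + β, …. The recursions come from the integration by parts of Aomoto and Edelman (see [2, 4]), with derivatives replaced by Dunkl operators. The proofs are in the appendices.

## 2. β-Wishart-Laguerre ensemble

### 2.1. Unrestricted trace ensemble

Let the $n\times n$ covariance $\Sigma>0$ have distinct eigenvalues $\sigma_1,\dots,\sigma_r$, with multiplicities $\mathbf n=(n_1,\dots,n_r)$. Put
$$\theta=\frac\beta2,\quad y_k=\frac{\theta}{\sigma_k},\quad Y=\sum_k n_ky_k,\quad \rho=\min_k y_k,\quad b=1+\theta(n-1),\quad \gamma=n(\alpha+b).$$
The vector $\mathbf y\in\mathbb R^n$ lists the $y_k$ with multiplicity. For α > −1 the joint eigenvalue density is
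$$P(\lambda)=\frac{\prod_i\mathbf y_i^{\alpha+b}}{W_n(\alpha)}\,|\Delta(\lambda)|^\beta\,{}_0F_0^{(2/\beta)}(-\lambda;\mathbf y)\prod_i\lambda_i^\alpha,\tag{1}$$
where Δ is the Vandermonde determinant and
$$W_n(\alpha)=\prod_{j=0}^{n-1}\frac{\Gamma(\alpha+1+j\theta)\,\Gamma(1+(j+1)\theta)}{\Gamma(1+\theta)}.$$
For β = 1, 2, 4 this describes correlated Wishart matrices with $m$ samples and $\alpha=\theta(m-n+1)-1$. A matrix model for every β is given in [10]. The ensemble of [5] is the case Σ = 1.

### 2.2. Fixed trace ensemble

For Σ = 1 and $n\ge2$ we also consider $\mu_i=\lambda_i/\sum_j\lambda_j$. These have density proportional to $|\Delta(\mu)|^\beta\prod_i\mu_i^\alpha$ on the unit simplex.

## 3. Probability density of the smallest eigenvalue: Recursion relations

Write $Q(x)=\Pr(\lambda_{\min}>x)$ and $f=-Q'$. We use multi-indices $q\in\mathbb Z^r$ with $0\le q\le\mathbf n$, unit vectors $e_k$, and the notation
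$$|q|=\sum_kq_k,\qquad q\cdot y=\sum_kq_ky_k,\qquad N=\prod_k(n_k+1),\qquad N_d=\#\{q:|q|\le d\}.$$
In the formulas below, a term whose index is out of range has coefficient zero.

The function ${}_0F_0^{(2/\beta)}(t;\mathbf y)$ is the average over permutations of $t$ of the Dunkl kernel $E(t,\mathbf y)$, recalled in Appendix A. Let $\langle\cdot\rangle$ denote expectation for the density proportional to $E(-t,\mathbf y)|\Delta(t)|^\beta$ on $\mathbb R_+^n$.

A subset of $\{1,\dots,n\}$ has *type* $q$ if it contains $q_k$ indices $i$ with $\mathbf y_i=y_k$. For a set $D$ of type $q$, for $x>0$ and for any complex α, define
$$J_q^\alpha(x)=\Big\langle\prod_{i=1}^n(x+t_i)^\alpha\prod_{i\in D}(x+t_i)^{-1}\Big\rangle .$$
We omit the superscript when it is clear. For α > −1, the usual shift $\lambda_i=x+t_i$ in (1) gives
$$Q=Ae^{-Yx}J_0,\qquad f=Ae^{-Yx}\Big(YJ_0-\alpha\sum_kn_kJ_{e_k}\Big),\qquad A=\frac{W_n(0)}{W_n(\alpha)}\prod_i\mathbf y_i^\alpha.\tag{2}$$

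### 3.1. Raising the exponent

**Scheme 1.**

**I.** Set $I_{0,q}=J_q^\alpha$.

**II.** In order of increasing $|p|$, and for $p+q+e_k\le\mathbf n$, compute
$$\begin{aligned}y_kI_{p+e_k,q}={}&\big[y_kx+\alpha+1+\theta(n-1-|p|)\big]I_{p,q}-x(\alpha+\theta|q|)\,I_{p,q+e_k}\\&+\theta x\sum_lp_lI_{p-e_l,q}+\theta\sum_lq_lI_{p,q-e_l+e_k}.\end{aligned}\tag{3}$$

**III.** Read off $J_q^{\alpha+1}=I_{\mathbf n-q,0}$.

**Theorem 1.** *Scheme 1 is valid for every β > 0, Σ > 0 and α. If $\alpha=m-j\theta>-1$ with integers $m,j\ge0$, then $m$ applications of it give polynomials $P_q$ of degree at most $nm$ such that*
$$f(x)=e^{-Yx}\sum_{|q|\le j}P_q(x)\,J_q^{-j\theta}(x).\tag{4}$$
*For $j=0$ the only starting function is $J_0^0=1$. For $j=1$ the starting functions are $J_0^{-\theta}=\phi_0$ and $J_{e_k}^{-\theta}=\phi_k$, where*
$$\phi_k(x)=\frac1{\Gamma(b)}\int_0^\infty s^{b-1}e^{-s}\prod_{l=1}^r\Big(x+\frac s{y_l}\Big)^{-\theta n_l-\delta_{kl}}ds,\qquad k=0,1,\dots,r.\tag{5}$$

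### 3.2. Arbitrary real exponent

The second scheme works at fixed α and needs no starting function.

**Scheme 2.**

**I.** Set $v_0(q)=1$ for all $q$.

**II.** For $j=0,1,2,\dots$, form
$$\begin{aligned}R_j(q)={}&\big[(n-|q|)\alpha-|q|-\theta|q|(|q|-1)-j\big]v_j(q)\\&-(\alpha+\theta|q|)\sum_k(n_k-q_k)\,v_j(q+e_k).\end{aligned}$$
Then compute, in order of increasing $|q|$,
$$v_{j+1}(0)=-\frac{\alpha}{j+1}\sum_k\frac{n_kR_j(e_k)}{y_k},\qquad v_{j+1}(q)=\frac{R_j(q)+\sum_kq_ky_k\,v_{j+1}(q-e_k)}{q\cdot y}\quad(q\ne0).\tag{6}$$

**III.** Put $c_j=v_j(0)$.

With $(a)_j$ the rising factorial, define
$$w_0=\frac{A\,\Gamma(\gamma)}{\rho^{n\alpha}\,\Gamma(nb)},\qquad w_l=w_0\sum_{j=0}^l\frac{\rho^jc_j}{(nb)_j}\,\frac{(j-n\alpha)_{l-j}}{(l-j)!},\tag{7}$$
$$\psi_l(x)=\frac{e^{-Yx}}{\Gamma(\gamma)}\int_0^\infty\tau^{\gamma-1}e^{-\tau}\Big(1+\frac{\rho x}{\tau}\Big)^{n\alpha-l}d\tau .$$
The last integral equals $\Gamma(nb+l)(\rho x)^\gamma U(nb+l,\gamma+1;\rho x)$, where $U$ is Tricomi's function.

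**Theorem 2.** *Let β > 0, α > −1 and Σ > 0. Scheme 2 computes $c_0,\dots,c_K$ in $O(rNK)$ arithmetic operations.*

*(a) If α is an integer, then $Q(x)=Ae^{-Yx}\sum_{j=0}^{n\alpha}c_jx^{n\alpha-j}$.*

*(b) For every α > −1,*
$$Q=\sum_{l\ge0}w_l\psi_l,\qquad f=-\sum_{l\ge0}w_l\psi_l'.\tag{8}$$
*The first series converges uniformly on $[0,\infty)$, and the second converges in $L^1$. For $x>0$ and integers $K\ge\max(0,n\alpha)$,*
$$\Big|f(x)+\sum_{l<K}w_l\psi_l'(x)\Big|\le2^\gamma M\Big(Y+\frac{2\gamma}x\Big)e^{-\sqrt{2\rho x(K-n\alpha)}},\tag{9}$$
*where $M=1$ if α ≤ 0, and $M=2^{n\lceil\alpha\rceil}w_0$ otherwise.*

*(c) For the fixed trace ensemble (Σ = 1, $n\ge2$) and $0\le x<1/n$,*
$$\Pr(\mu_{\min}>x)=\sum_{l\ge0}w_l\,(1-nx)^{nb+l-1}\big(1-(n-1)x\big)^{n\alpha-l}.$$

For integer α, part (a) costs $O(rNn\alpha)$ operations. This is polynomial in $n$ and α when $r$ is bounded, though exponential in $n$ when all covariance eigenvalues are distinct. For Σ = 1 it is $O(n^2\alpha)$, while the scheme of [5], run on coefficient lists, takes order $n^2\alpha^2$.

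### 3.3. The number of starting functions

Let $d$ be the least $j\in\{0,\dots,n-2\}$ for which $\alpha+j\theta$ is an integer, and let $d=n-1$ if there is none. Call Σ *non-resonant* if the $N$ numbers $q\cdot y$ are distinct. This holds for Σ = 1. For given multiplicities, it excludes only finitely many hyperplanes in $(y_1,\dots,y_r)$.

**Theorem 3.** *Let β > 0, α > −1 and Σ > 0. Then $f$ satisfies a non-trivial homogeneous linear differential equation with polynomial coefficients of order at most $N_d$. If Σ is non-resonant, the least order of such an equation is exactly $N_d$. In particular, it is $d+1$ when Σ = 1.*

Suppose that $e^{Yx}f$ lies in the span over $\mathbb C(x)$ of some starting functions, and that this span is closed under differentiation. For non-resonant Σ, Theorem 3 says that at least $N_d$ functions are needed. When $\alpha+d\theta$ is an integer, (4) with $j=d$ attains this bound.

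### 3.4. Particular cases

- **β = 1.** Odd rectangularity gives $j=0$ in (4), and even rectangularity gives $j=1$. So every nonsingular real correlated Wishart matrix has a finite formula containing at most $r+1$ single integrals. For example, when $n=r=2$ and $\alpha=1-\theta$, Scheme 1 gives
$$y_1y_2J_0=(y_1y_2x^2+Yx+1-\theta)\phi_0+\theta x\big[(1+y_2x)\phi_1+(1+y_1x)\phi_2\big].$$
At θ = 1/2 this is the case of a real $2\times4$ data matrix.

- **β = 2, 4.** The classical matrix models have integer α, so Theorem 2(a) applies. For Σ = 1, $n=\alpha=3$ and β = 4, Scheme 2 gives $c_1=45/2$, $c_2=855/4$ and $c_3=8715/8$. The four highest coefficients of $e^{6x}f$ are then in the ratio $4:84:735:3360$, in agreement with Table 1 of [5].

- **β > 0 and Σ = 1.** For $n\ge3$, the least order is one exactly when α is an integer, which is the family of [5]. It is two exactly when α is not an integer and α + β/2 is, which extends Edelman's even case. In all other cases it is at least three.

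## 4. Moments of the smallest eigenvalue

For η > 0 we may insert (8) into $\eta\int_0^\infty x^{\eta-1}Q\,dx$ and integrate term by term. Indeed, $\sum|w_l|\le M$ by Appendix B, and $0\le\psi_l\le e^{-Yx}$ for $l\ge n\alpha$. The substitution $x=\tau s$ and Euler's integral give
$$\mathbb E\lambda_{\min}^\eta=\frac{\Gamma(\eta+1)\Gamma(\gamma+\eta)}{Y^\eta\,\Gamma(\gamma)}\sum_{l\ge0}\frac{w_l\,\Gamma(nb+l)}{\Gamma(nb+l+\eta)}\,{}_2F_1\Big(l-n\alpha,\eta;nb+l+\eta;1-\frac\rho Y\Big).$$
For Σ = 1, the fixed trace moments follow on multiplying by $\theta^\eta\Gamma(\gamma)/\Gamma(\gamma+\eta)$, as in [5].

## 5. Evaluation of a class of hypergeometric functions with matrix argument

In the notation of Appendix A, equations (A2) and (A3) give
$$c_j=\frac1{j!}\sum_{|\kappa|=j}[-\alpha]_\kappa[b]_\kappa\,C_\kappa(-1/\mathbf y).$$
Scheme 2 therefore evaluates each homogeneous part of ${}_2F_0^{(2/\beta)}(-\alpha,b;-\Sigma/\theta)$ without computing Jack polynomials. The series terminates when α is a non-negative integer. Unlike the corresponding evaluation in [5], this one allows an argument that is not a multiple of the identity.

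## 6. Summary and conclusion

The recursive evaluation of the smallest eigenvalue density extends to all β > 0, α > −1 and Σ > 0. For non-resonant Σ, the least order of its differential equation is $N-1$, except on the lines $\alpha+j\beta/2\in\mathbb Z$ with $0\le j\le n-2$, where it drops to $N_d$. For resonant Σ we have proved only the upper bound.

## Appendix A. Proof of the recurrence schemes

### A.1. Results quoted

Let $s_{ij}$ exchange $t_i$ and $t_j$. The Dunkl operators
$$T_i=\partial_i+\theta\sum_{j\ne i}\frac{1-s_{ij}}{t_i-t_j}$$
commute. The kernel $E(t,\mathbf y)$ is the entire solution of $T_iE=\mathbf y_iE$ with $E(0,\mathbf y)=1$. It is invariant under simultaneous permutations of $t$ and $\mathbf y$ [17], so $J_q$ depends only on the type of $D$.

Rösler [18] proved that
$$E(t,\mathbf y)=\int e^{t\cdot\xi}\,\mu_{\mathbf y}(d\xi),\tag{A1}$$
where $\mu_{\mathbf y}$ is a probability measure on the convex hull of the permutations of $\mathbf y$. On its support $\xi_i\ge\rho$ and $\sum\xi_i=Y$. This justifies the shift in (2), and shows that $E(-t,\mathbf y)$ and its gradient decay exponentially on $\mathbb R_+^n$.

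Let $C_\kappa$ be the Jack polynomials of parameter $1/\theta$, normalised by $\sum_{|\kappa|=j}C_\kappa(t)=(\sum t_i)^j$. Put $[a]_\kappa=\prod_i(a-\theta(i-1))_{\kappa_i}$. For ν > −1 one has [19, 20]
$$\int_{\mathbb R_+^n}C_\kappa(t)E(-t,\mathbf y)|\Delta(t)|^\beta\prod_it_i^\nu\,dt=W_n(\nu)\,[\nu+b]_\kappa\,C_\kappa(1/\mathbf y)\prod_i\mathbf y_i^{-\nu-b}.\tag{A2}$$
The binomial and Cauchy identities [2, Chs. 12–13] are
$$\prod_i(1-z_i)^{-a}=\sum_\kappa\frac{[a]_\kappa C_\kappa(z)}{|\kappa|!},\qquad\prod_{l=1}^m\prod_i(1-s_lz_i)^{-\theta}=\sum_{\ell(\kappa)\le m}\frac{[\theta m]_\kappa C_\kappa(s)C_\kappa(z)}{|\kappa|!\,C_\kappa(1^m)}.\tag{A3}$$

We also use Watson's uniqueness theorem [21]. Two functions holomorphic for $z\ne0$, $|\arg z|\le3\pi/4$, coincide if they have the same asymptotic series at zero, with remainders after $j$ terms bounded by $C^{j+1}j!\,|z|^j$.

These bounds hold for any average of $\prod_i(1+zt_i)^{a_i}$ with $a_i\le0$, over variables $t_i\ge0$ with exponential tails. Indeed $|1+zt_i|\ge2^{-1/2}$ in the sector, so the Taylor remainder of the product is at most $C^{j+1}(|z|\max t_i)^j$.

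### A.2. Integration by parts

Let $F$ be $C^1$ on $[0,\infty)^n$, with $F$ and $\nabla F$ of polynomial growth, and let $F=0$ when $t_i=0$. Then
$$\langle T_iF\rangle=\mathbf y_i\langle F\rangle.\tag{A4}$$
To prove this, put $\mathcal E=E(-t,\mathbf y)$. We have
$$(\mathcal E\,T_iF+F\,T_i\mathcal E)|\Delta|^\beta=\partial_i\big(F\mathcal E|\Delta|^\beta\big)-\theta\sum_{j\ne i}\frac{\mathcal E\,s_{ij}F+F\,s_{ij}\mathcal E}{t_i-t_j}|\Delta|^\beta.$$
All terms are integrable because β > 0. The derivative integrates to zero. So does the $j$th summand, which is odd under $s_{ij}$. Since $T_i\mathcal E=-\mathbf y_i\mathcal E$, (A4) follows.

### A.3. Scheme 1

Write $\lambda_i=x+t_i$. For disjoint sets $V$ and $D$ of types $p$ and $q$, put
$$F=\prod_j\lambda_j^\alpha\prod_{j\in V}\lambda_j\prod_{j\in D}\lambda_j^{-1},\qquad I_{p,q}^\alpha=\langle F\rangle.$$
Steps I and III hold by definition. Take $i\notin V\cup D$ with $\mathbf y_i=y_k$. Then $\partial_i(t_iF)=(\alpha+1)F-\alpha xF/\lambda_i$, and
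$$\frac{(1-s_{ij})(t_iF)}{t_i-t_j}=\begin{cases}F,&j\notin V\cup D,\\ xF/\lambda_j,&j\in V,\\ F+\lambda_jF/\lambda_i-xF/\lambda_i,&j\in D.\end{cases}$$
Applying (A4) to $t_iF=\lambda_iF-xF$ gives (3).

At exponent $-j\theta$, the only term of (3) that increases $|q|$ vanishes when $|q|=j$. The first application of the scheme therefore uses only the $J_q^{-j\theta}$ with $|q|\le j$. Each increase of $|p|$ raises degrees in $x$ by at most one. Together with (2), this proves (4).

### A.4. A differential system and Scheme 2

Differentiation under the average gives
$$J_q'=\alpha\sum_k(n_k-q_k)J_{q+e_k}+(\alpha-1)\sum_kq_kI^{\alpha-1}_{\mathbf n-q,e_k}.$$
For $q_k>0$, equation (3) at exponent α − 1 and indices $(\mathbf n-q,0)$ reads
$$x(\alpha-1)I^{\alpha-1}_{\mathbf n-q,e_k}=\big[y_kx+\alpha+\theta(|q|-1)\big]J_q-y_kJ_{q-e_k}+\theta x\sum_l(n_l-q_l)J_{q+e_l}.$$
Combining these gives the closed system
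$$\begin{aligned}J_q'={}&(q\cdot y)J_q+(\alpha+\theta|q|)\sum_k(n_k-q_k)J_{q+e_k}\\&+\frac1x\Big[|q|\big(\alpha+\theta(|q|-1)\big)J_q-\sum_kq_ky_kJ_{q-e_k}\Big].\end{aligned}\tag{A5}$$
For $r=1$ this is a form of the known Laguerre system used in [6, 7].

The function $x^{|q|-n\alpha}J_q$ is smooth in $1/x\in[0,\infty)$ and equals one at $1/x=0$. Hence there is an expansion
$$J_q\sim\sum_{j\ge0}v_j(q)\,x^{n\alpha-|q|-j},\qquad v_0(q)=1,$$
which may be differentiated termwise. Comparing coefficients in (A5) gives
$$\sum_kq_ky_k\big[v_{j+1}(q)-v_{j+1}(q-e_k)\big]=R_j(q).$$
For $q\ne0$ this is the second formula of (6). For $q=0$, at the next order, it says $R_{j+1}(0)=0$. Inserting $v_{j+1}(e_k)=v_{j+1}(0)+R_j(e_k)/y_k$ gives the first formula.

Each value of $j$ costs $O(rN)$ operations. For integer α ≥ 0, the function $J_0$ is a polynomial of degree $n\alpha$, so Theorem 2(a) follows.

### A.5. The starting functions (5)

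At $\alpha=-\theta$, system (A5) closes on $|q|\le1$ and takes the form
$$\phi_0'=-\theta\sum_kn_k\phi_k,\qquad x\phi_k'=(xy_k-\theta)\phi_k-y_k\phi_0.$$
The integrals (5) satisfy the first equation by differentiation. For the second, let $g_k$ be the product in (5). For $k\ge1$,
$$(x\partial_x+s\partial_s)g_k=-(1+n\theta)g_k,\qquad sg_k=y_k(g_0-xg_k).$$
One integration by parts in $s$ gives the equation.

The integrals (5) have the same leading terms as $J_0^{-\theta}$ and $J_{e_k}^{-\theta}$. By (6), they have the same asymptotic series. Watson's theorem with $z=1/x$ shows that the functions agree. This completes the proof of Theorem 1. ∎

## Appendix B. Proof of Theorem 2(b) and (c)

By (A1), the average $\langle\cdot\rangle$ comes from the joint law proportional to $e^{-t\cdot\xi}|\Delta(t)|^\beta dt\,\mu_{\mathbf y}(d\xi)$. Put $\tau=t\cdot\xi$ and $u=\rho t/\tau$, so that $0<u_i\le1$. By homogeneity at fixed ξ, the variable τ has the gamma law of shape $nb$ and is independent of $u$. Define
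$$B(z)=\mathbb E\prod_i\big(1-z(1-u_i)\big)^\alpha=\sum_lB_lz^l.$$
By independence, the coefficient of $z^j$ in $\mathbb E\prod_i(1+zu_i)^\alpha$ is $\rho^jc_j/(nb)_j$. For small $z$ it follows that
$$B(z)=\sum_j\frac{\rho^jc_j}{(nb)_j}\,z^j(1-z)^{n\alpha-j}.$$
Comparison with (7) gives $w_l=w_0B_l$.

If α ≤ 0, every coefficient of the product defining $B$ is non-negative. If α > 0, the absolute values of its coefficients sum to at most $\big(\sum_j|\binom\alpha j|\big)^n\le2^{n\lceil\alpha\rceil}$. In both cases we may interchange summation and expectation.

With $z=\tau/(\tau+\rho x)$ we have
$$x+t_i=\rho^{-1}(\tau+\rho x)\big(1-z(1-u_i)\big).$$
Inserting this into (2) gives $Q=\sum w_l\psi_l$. When α ≤ 0, letting $x\downarrow0$ gives $\sum w_l=1$. Thus $\sum|w_l|\le M$ in all cases.

For $l\ge n\alpha$, the function $\psi_l$ decreases from one to zero, so $\|\psi_l\|_\infty=\|\psi_l'\|_1=1$. This proves both convergence claims in (8).

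Now put $a=l-n\alpha\ge0$ and $\zeta=\rho x$. The arithmetic–geometric mean inequality gives
$$(1+\zeta/\tau)^{-a}\le e^{-a\zeta/(\tau+\zeta)}\le e^{(\tau+\zeta)/2-\sqrt{2a\zeta}}.$$
Rescaling τ by $x$ before differentiating $\psi_l$, we obtain
$$0\le-\psi_l'=\frac{e^{-Yx}}{\Gamma(\gamma)}\int_0^\infty\Big(Y+\frac{\tau-\gamma}x\Big)\frac{\tau^{\gamma-1}e^{-\tau}}{(1+\zeta/\tau)^a}\,d\tau\le2^\gamma\Big(Y+\frac{2\gamma}x\Big)e^{-\sqrt{2a\zeta}},$$
where we used $\rho\le Y$. Summing against $|w_l|$ over $l\ge K$ proves (9).

For Σ = 1, the vector $u$ has density proportional to $|\Delta(u)|^\beta$ on the unit simplex. The substitution $\mu_i=x+(1-nx)u_i$ gives
$$\Pr(\mu_{\min}>x)=\frac{(1-nx)^{nb-1}\big(1-(n-1)x\big)^{n\alpha}}{B(1)}\,B\Big(\frac{1-nx}{1-(n-1)x}\Big).$$
Since $w_0B(1)=Q(0)=1$, this is (c). ∎

## Appendix C. Proof of Theorem 3

### C.1. Upper bound

Suppose that $\alpha+d\theta$ is an integer. It is then non-negative, since α > −1. At exponent $-d\theta$, system (A5) closes on $|q|\le d$. By (4), $f$ and its derivatives lie in a space of dimension at most $N_d$ over $\mathbb C(x)$.

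Otherwise $d=n-1$. Direct substitution shows that
$$J_q^*=e^{Yx}\prod_ky_k^{q_k}\prod_{j=|q|}^{n-1}(\alpha+j\theta)$$
is a non-zero solution of (A5). By (2) and (A5), each $e^{Yx}f^{(i)}$ is a linear form in $J$ with rational coefficients. All these forms annihilate $J^*$, because $e^{-Yx}J_0^*$ is constant. They therefore span at most $N-1=N_{n-1}$ dimensions.

For the lower bound, assume that Σ is non-resonant and $n\ge2$; the case $n=1$ is immediate. We continue $f$ to the ray $x=\omega e^{3\pi i/2}$, ω > 0, and show that $N_d$ different exponentials occur in its expansion there. We first compute their coefficients for large negative α, and then continue analytically in α.

### C.2. Expansion on the ray

Write (A5) as $J'=(\mathsf A+\mathsf B/x)J$. The matrix $\mathsf A$ is triangular, with distinct diagonal entries $q\cdot y$. There is therefore a basis of formal solutions [22, Ch. 5]
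$$Z_q=e^{x\,q\cdot y}x^{\nu_q}\sum_{j\ge0}z_{q,j}x^{-j},$$
where $z_{q,0}$ is the eigenvector of $\mathsf A$ with $z_{q,0}(q)=1$. The construction divides only by differences of eigenvalues and by positive integers. So $\nu_q$ and the entries of $z_{q,j}$ are real polynomials in α.

The vector $z_{q,0}$ is supported on $p\le q$, where
$$\big((q-p)\cdot y\big)z_{q,0}(p)=(\alpha+\theta|p|)\sum_k(n_k-p_k)\,z_{q,0}(p+e_k).$$
It follows that
$$z_{q,0}(0)=(\text{a positive constant})\times\prod_{j=0}^{|q|-1}(\alpha+j\theta).\tag{C1}$$

The vector $J$, continued to the ray by (A5), is entire in α. Let $Z^{(K)}$ be the matrix of formal solutions truncated at $j=K$. All the exponentials have modulus one on the ray. Hence $u=(Z^{(K)})^{-1}J$ satisfies
$$u'=O(\omega^{\nu_*-K-1})\,u,\qquad\nu_*=\max_{p,q}|\nu_p-\nu_q|,$$
locally uniformly in α. For large $K$, the vector $u$ thus has a limit, with error $O(\omega^{\nu_*-K})$. The limit does not depend on $K$, since $(Z^{(K)})^{-1}Z^{(K+1)}\to1$. We conclude that
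$$J\sim\sum_qS_q(\alpha)Z_q\tag{C2}$$
to all orders, with entire coefficients $S_q$. By (A5), this expansion may be differentiated.

For real α, an expansion of this form determines the series attached to each exponential. Indeed, a non-zero trigonometric sum with distinct frequencies cannot tend to zero.

### C.3. A dual integral

Put $\mathcal D=\prod_i(1-T_i/\mathbf y_i)$ and $G(x)=\langle\mathcal D\prod_j\lambda_j^\alpha\rangle$. For $F=\prod_j\lambda_j^\alpha\prod_{j\in D}\lambda_j^{-1}$ and $i\notin D$, one has $T_iF=(\alpha+\theta|D|)F/\lambda_i$. Hence
$$G=\mathcal L_\alpha(J),$$
where $\mathcal L_\alpha$ is a linear form, independent of $x$, with coefficients polynomial in α.

We claim that
$$\langle\mathcal DC_\kappa\rangle=[b-1]_\kappa\,C_\kappa(1/\mathbf y).\tag{C3}$$
Take ν > 2, and put
$$\pi_i=\frac{\prod_jt_j^\nu}{t_1\cdots t_i},\qquad F_i=\prod_{k>i}(\mathbf y_k-T_k)\,C_\kappa .$$
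The exchange $s_{ij}$ fixes $F_i$ when $j<i$, and fixes $\pi_{i-1}$ when $j>i$. Therefore
$$T_i(\pi_{i-1}F_i)=\pi_{i-1}T_iF_i+\big(\nu+\theta(i-1)\big)\pi_iF_i.$$
By (A4), $\langle\pi_{i-1}F_{i-1}\rangle=(\nu+\theta(i-1))\langle\pi_iF_i\rangle$. Iterate this, divide by the same identity for the empty partition, and apply (A2). The result is
$$\langle\pi_0\mathcal DC_\kappa\rangle=[\nu+b-1]_\kappa\,C_\kappa(1/\mathbf y)\,\langle\pi_0\rangle.$$
Both sides are analytic for Re ν > −1, and ν = 0 gives (C3).

Set $m=n-1$, so that $b-1=\theta m$. By (C3) and the binomial identity, as $x\to+\infty$,
$$x^{-n\alpha}G\sim\sum_\kappa\frac{[-\alpha]_\kappa[\theta m]_\kappa}{|\kappa|!}\,C_\kappa\big(-1/(x\mathbf y)\big).$$
Let α be real and so negative that $c=-\alpha-1-\theta(m-1)>0$. Average $\prod_{l,i}(1+s_l/(x\mathbf y_i))^{-\theta}$ against the density proportional to $|\Delta(s)|^\beta\prod_ls_l^ce^{-s_l}$ on $\mathbb R_+^m$. By the Cauchy identity and (A2), this average has the same series; this is the familiar symmetry of ${}_2F_0$ in its two parameters. Watson's theorem and a rescaling of $s$ now give
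$$G(x)=\frac{x^\alpha\prod_i\mathbf y_i^{\theta m}}{W_m(c)}\int_{\mathbb R_+^m}|\Delta(s)|^\beta\prod_{l=1}^m\Big[s_l^ce^{-xs_l}\prod_k(s_l+y_k)^{-\theta n_k}\Big]ds.\tag{C4}$$

### C.4. Expansion of the dual integral

**Continuation.** Rotating all the variables in (C4) to $\arg s=-3\pi/4$ continues $G$ to $\arg x=\pi$. Order them by $0>\operatorname{Re}s_1>\dots>\operatorname{Re}s_m$. Up to a constant phase, the interaction is then $\prod_{l<l'}(s_l-s_{l'})^\beta$, with principal powers.

At $\arg x=\pi$ we may replace the common path by any piecewise linear graph
$$\operatorname{Im}s=h(\operatorname{Re}s),\qquad\operatorname{Re}s\le0,\qquad h(0)=0,\qquad h(-y_k)<0.$$
This follows from Stokes' theorem along the linear homotopy between the graphs. The integrand is holomorphic in the interior, decays exponentially, and vanishes on the faces $s_l=s_{l+1}$ and $s_1=0$. For large ω, choose
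$$h(a)=\min\big\{|a|,\ |a+y_1|-\omega^{-1},\ \dots,\ |a+y_r|-\omega^{-1}\big\}.$$
The resulting integral converges for $3\pi/4<\arg x<7\pi/4$, so it gives $G$ at $x=\omega e^{3\pi i/2}$.

**Localisation.** At this point $|e^{-xs}|=e^{-\omega h}$. Up to an exponentially small error, every variable lies in a fixed small neighbourhood of one of $0,-y_1,\dots,-y_r$.

Consider the contribution with $q_k$ variables near $-y_k$, allowing $q_k>n_k$ for now. Substitute $s=-y_k+v/\omega$ for these variables, and $s=v/\omega$ for the $m-|q|$ variables near zero. The non-singular factors are analytic in $v/\omega$ and symmetric within each cluster. Taylor's theorem and the exponential decay in $v$ give a complete expansion
$$e^{x\,q\cdot y}x^{\mu_q}\big(g_q+g_{q,1}x^{-1}+\cdots\big),$$
with $\mu_q$ real and affine in α. Each coefficient is a finite sum of products of cluster integrals. At leading order, the cluster at zero contributes $W_{m-|q|}(c)/(m-|q|)!$ times a phase whose argument is affine in $c$.

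**The other clusters.** The cluster at $-y_k$ contributes integrals
$$H=\int p(v)\prod_{l=1}^{q_k}v_l^ae^{iv_l}\prod_{l<l'}(v_l-v_{l'})^\beta\,dv,\qquad a=-\theta n_k.$$
Here $p$ is a symmetric polynomial, and the variables are ordered along the path $\operatorname{Im}v=|\operatorname{Re}v|-1$. The integral is entire in $a$, and we evaluate it by the contour folding of Dotsenko and Fateev [23].

For $a>-1$, fold the two arms onto the positive imaginary axis. Then $\arg v=\pi/2$ on the right arm and $\arg v=-3\pi/2$ on the left. Each pair of points contributes the phase $e^{i\pi\theta}$ if its higher point is on the right arm, and $e^{-i\pi\theta}$ otherwise. For a point with $j$ points below it, summing over the two arms gives the factor
$$ie^{i\pi a/2+i\pi j\theta}-ie^{-3i\pi a/2-i\pi j\theta}=-2e^{-i\pi a/2}\sin\pi(a+j\theta).$$
By (A2) with all $\mathbf y_i=1$, the remaining integral is $W_{q_k}(a)$ times a polynomial in $a$. The reflection formula for Γ therefore gives, for all $a$,
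$$H=\frac{e^{-i\pi aq_k/2}\,\tilde p(a)}{\prod_{j=0}^{q_k-1}\Gamma(-a-j\theta)},$$
where $\tilde p$ is a polynomial, and is a non-zero constant when $p=1$.

Now put $a=-\theta n_k$. If $q_k>n_k$, then $H=0$ for every $p$, so the whole expansion of that contribution vanishes. If $q_k\le n_k$ and $p=1$, then $H\ne0$.

Only indices $q\le\mathbf n$ with $|q|\le n-1$ remain. For these, evaluating $W_{m-|q|}(c)/W_m(c)$ gives
$$g_q(\alpha)=\frac{k_q\,e^{k_q'\alpha}}{\prod_{j=0}^{|q|-1}\Gamma(-\alpha-j\theta)},\tag{C5}$$
with constants $k_q\ne0$ and $k_q'$ independent of α.

### C.5. Lower bound

Fix $q$ with $|q|\le n-1$, and compare the expansion just found with $\mathcal L_\alpha$ applied to (C2). For each sufficiently negative real α, there is an index $j$ such that
$$S_q(\alpha)\,\mathcal L_\alpha\big(z_{q,j}(\alpha)\big)=g_q(\alpha).$$
One value of $j$ occurs for uncountably many α. Both sides are entire, so for that $j$ the identity holds for all α.

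Return to the given α > −1, and let $|q|\le d$. By the definition of $d$, none of the numbers $\alpha+j\theta$ with $0\le j<|q|$ is an integer. Thus $S_q(\alpha)\ne0$ by (C5), and $z_{q,0}(0)\ne0$ by (C1). Also $q\cdot y\ne Y$, because $|q|<n$. The expansion of $f=-A(e^{-Yx}J_0)'$ on the ray therefore contains a non-zero series multiplying $e^{x(q\cdot y-Y)}$.

Suppose that $L=\sum_{i=0}^{i_0}x^i\chi_i(d/dx)$ annihilates $f$, where the $\chi_i$ are polynomials and $\chi_{i_0}\ne0$. By analytic continuation and uniqueness of the expansion, $L$ annihilates each of these $N_d$ formal series. Their leading terms give
$$\chi_{i_0}(q\cdot y-Y)=0\qquad\text{for all }|q|\le d.$$
These roots are distinct, so the order of $L$ is at least $\deg\chi_{i_0}\ge N_d$. ∎
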